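\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\numberwithin{equation}{section}

\title{Inverse theorems for intrinsic dimension\\ concentration inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

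\begin{document}
\maketitle

\begin{abstract}
We determine which random operators attain the intrinsic-dimension Bernstein inequality, on the exponential scale, at large thresholds in its sub-Gaussian range. A sum of independent bounded self-adjoint operators nearly attains the bound only if its largest diagonal entry, in one fixed orthonormal system, nearly attains it too. In the same range, the exponent of the bound improves in proportion to the relative gap between the matrix variance and the weak variance, and this linear order is optimal. For Gaussian series of large intrinsic dimension $d'$, diagonal structure persists far from equality. If the expected largest eigenvalue exceeds $85\%$ of $\sigma\sqrt{2\log d'}$, then some fixed diagonal has expected maximum of order $\sigma\sqrt{\log d'}$. Free fermions show that this is false at $72\%$. The proofs encode the top eigenvector as a quantum measurement, and perform that measurement twice.
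\end{abstract}

\section{Introduction}

Bounds on the largest eigenvalue of a random sum underlie confidence sets for covariance operators, guarantees for randomized algorithms, and estimates of ground state energies. Let $S_k=\sum_{i\le k}X_i$, where the $X_i$ are independent, centered, self-adjoint operators of norm at most $c$. Let $V=\E S_n^2$ satisfy $\|V\|\le\sigma^2\le\tr V$, and call $d'=\tr(V)/\sigma^2$ the intrinsic dimension. \citet{mtr} proved that
\begin{align}\label{eq:source}
\Pb\Big(\max_{k\le n}\lmax(S_k)\ge r\Big)\le\frac{e}{e-1}\,d'\exp\Big(-\frac{r^2}{2(\sigma^2+cr/3)}\Big).
\end{align}
This is essentially a union bound over $d'$ scalar sums. In the \emph{sub-Gaussian range} $cr\ll\sigma^2$, it places the largest eigenvalue below about $\sigma\sqrt{2\log d'}$, a level that diagonal matrices reach.

\paragraph{The price of discarding noncommutativity.}
The proof of~\eqref{eq:source} uses trace inequalities that are exact for commuting operators, and it keeps no record of what is lost otherwise. This leaves two questions.
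\begin{itemize}
\item \textbf{Which operators attain the bound?} The order $\sigma\sqrt{\log d'}$ is also reached by fermionic models whose diagonal is negligible in every fixed basis. It is conceivable that such a model attains~\eqref{eq:source} outright.
\item \textbf{How large is the missing factor?} Martinez-Taboada and Ramdas ask how the factor lost by the Chernoff method can be recovered for operators. For a scalar Gaussian tail that factor is of order $\sigma/r$. Noncommutativity is a second source of loss, with no scalar counterpart.
\end{itemize}

\paragraph{An inverse theory.}
We answer the first question on the exponential scale, and we show that the noncommutative loss is exponential. Let $\sigma_*^2=\sup_{|u|=1}\E\la u,S_nu\ra^2$ be the weak variance, and let $\delta=1-\sigma_*^2/\sigma^2$.
\begin{itemize}
\item \textbf{Near equality has a diagonal explanation.} Suppose that $\sigma\ll r\ll\sigma^2/c$, and that $\lmax(S_n)\ge r$ with probability $d'e^{-(1+o(1))r^2/2\sigma^2}$. Then there are deterministic orthonormal vectors $u_j$ such that $\max_j\la u_j,S_nu_j\ra\ge(1-o(1))r$ with a probability of the same form (Theorem~\ref{thm:inverse}).
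\item \textbf{A variance gap improves the exponent.} The exponent $r^2/2\sigma^2$ can be multiplied by $1+\delta/1100-90cr/\sigma^2$, with prefactor $18d'$ (Theorem~\ref{thm:bernstein}). For fixed $\delta>0$, this gains a power of $d'$ at $r=\sigma\sqrt{2\log d'}$ whenever that level is in the sub-Gaussian range.
\item \textbf{Structure persists far from equality.} If a Gaussian series of large intrinsic dimension has expected largest eigenvalue at least $(1+\eta)\sigma\sqrt{\log_2d'}$, then some fixed diagonal has expected maximum at least $c_\eta\sigma\sqrt{\log d'}$ (Theorem~\ref{thm:far}). Note that $\sqrt{\log_2d'}<0.85\sqrt{2\log d'}$. The conclusion fails at $0.72\,\sigma\sqrt{2\log d'}$.
\end{itemize}

\section{Related work}

\paragraph{Operator-valued concentration inequalities.}
Inequality~\eqref{eq:source} refines bounds of \citet{tropp12,tropp15} and \citet{minsker}. Noncommutativity was first used to improve such bounds in general models by \citet{tropp18}. \citet{bbvh} removed the logarithm when the covariance matrix of the entries has small norm, and \citet{fock} sharpened this by Fock space methods. \citet[Section 8]{bbvh} also disproved the conjecture that the weak variance can play the same role. Gaussian bounds transfer to independent sums by \citet{bvh} and \citet{tropp26}. Our Lemma~\ref{lem:compare} borrows from the latter the idea of combining Lindeberg's method with Stahl's theorem.

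\paragraph{Extremal models.}
\citet{dez} studied scalar Gaussian fields that nearly attain the union bound. We know of no earlier inverse theorem for operators. The fermionic example in Section~\ref{sec:sharp} is a version of the quadratic SYK model, whose edge was computed by \citet{ftw}. See \citet{ackk} for the small weak variance of SYK models, and \citet{bkm} for their edge at large degree.

\paragraph{Methods.}
We use a matrix form of the F\"ollmer--de Bruijn entropy formula \citep{lehec}, which \citet{els} applied to scalar stability questions. Our measurement is a variant of the recovery map of \citet{petz}. Combining two copies of a near-extremizer is familiar from \citet{lieb}, and \citet{bcd} used dissipative dynamics to produce high-energy states of random Hamiltonians. The random cutting of a spectrum in Lemma~\ref{lem:round} goes back to \citet{connes}.

\section{Background}

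\paragraph{Sums and Gaussian series.}
Throughout, $X_1,\dots,X_n$ are independent compact self-adjoint operators on a separable real or complex Hilbert space, with $\E X_i=0$ and $\|X_i\|\le c$. The quantities $S_k,V,\sigma,d',\sigma_*,\delta$ are as in the introduction, with $\sigma>0$ and $\tr V<\infty$. Since
\[
\sigma^2\delta=\inf_{|u|=1}\Big\{\sigma^2-\la u,Vu\ra+\E\big|S_nu-\la u,S_nu\ra u\big|^2\Big\},
\]
the gap $\delta\in[0,1]$ is small exactly when $S_n$ has a fixed approximate eigenvector of nearly full variance.

A \emph{Gaussian series} is $Z=\sum_{i\le m}g_iA_i$, where $g$ is standard Gaussian in $\R^m$ and the $A_i$ are self-adjoint $d\times d$ matrices. Its parameters are defined with $Z$ in place of $S_n$. In statements that do not involve $d'$, any $\sigma^2\ge\|V\|$ is allowed. We write $\mu(u)=(\la u,A_iu\ra)_{i\le m}$, so that $\sigma_*=\sup_{|u|=1}|\mu(u)|$. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants.

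\paragraph{Trace inequalities.}
Let $\psi(\theta)=(e^{c\theta}-c\theta-1)/c^2$. If $0\le c\theta\le1$, then $\theta^2/2\le\psi(\theta)\le(1+c\theta)\theta^2/2$.

\begin{fact}[\citealp{tropp12}; \citealp{mtr}]\label{fact:mgf}
Let $\theta\ge0$. For matrices and a fixed self-adjoint $T$, we have $\E\tr e^{T+\theta S_n}\le\tr e^{T+\psi(\theta)V}$ and $\E\tr e^{\theta Z}\le\tr e^{\theta^2V/2}$. For operators, $\Pb(\max_k\|S_k\|\ge x)\le2d'e^{\psi(\theta)\sigma^2-\theta x}$.
\end{fact}

\begin{fact}[\citealp{wy}]\label{fact:wy}
For a self-adjoint matrix $A$, the map $\rho\mapsto\tr(\rho^{1/2}A\rho^{1/2}A)$ is concave on positive semidefinite matrices.
\end{fact}

\begin{fact}[\citealp{stahl}]\label{fact:stahl}
For self-adjoint matrices $T,Y$, there is a positive measure $\nu$ on $[-\|Y\|,\|Y\|]$ such that $\tr e^{T+sY}=\int e^{sx}\nu(dx)$ for all real $s$.
\end{fact}

\paragraph{Entropy.}
For a function $f\ge0$ of a standard Gaussian vector, let $\Ent f=\E f\log f-\E f\log\E f$. This functional is convex and positively homogeneous. It satisfies the chain rule $\Ent_{g,y}f=\Ent_y(\E_gf)+\E_y\Ent_gf$ and the logarithmic Sobolev inequality $2\Ent f\le\E(|\nabla f|^2/f)$ of \citet{gross}. For Lipschitz $Y$,
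\begin{align}\label{eq:gibbs}
\log\E e^Y=\sup\{\E fY-\Ent f:\ f\ge0\text{ bounded},\ \E f=1\}.
\end{align}
A density matrix $\rho$ has entropy $H(\rho)=-\tr\rho\log\rho\le\log d$.

\paragraph{The logarithmic mean.}
The mean $\ell(p,p')=\int_0^1p^s(p')^{1-s}ds$ is increasing, concave and homogeneous, and it is at most $(\sqrt p+\sqrt{p'})^2/4$. Moreover,
\begin{align}\label{eq:h}
\ell(p,p')=\frac{p+p'}2\,h\Big(\frac{2\sqrt{pp'}}{p+p'}\Big),\qquad
\frac1{h(q)}=\frac{\artanh\sqrt{1-q^2}}{\sqrt{1-q^2}}=\int_0^\infty\frac{dx}{1+q\cosh x}.
\end{align}
As a harmonic mean of increasing affine functions, $h$ is increasing and concave on $(0,1]$. Its tangent at $1$ gives $h(q)\le(1+2q)/3$.

\paragraph{Ensembles.}
An \emph{ensemble} is a measurable map $M$ from $\R^m$ to a compact set of positive definite matrices, whose average $\rho=\E M(g)$ has trace one. The example to keep in mind is a regularized version of $f(g)u(g)u(g)^*$, where $u(g)$ is a top eigenvector of $Z$ and the density $f$ favors large values of $\lmax(Z)$. Define
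\begin{align}\label{eq:D}
\D(M):=\E\tr M\log M+H(\rho)\le\Ent(\tr M)+H(\rho).
\end{align}
For tuples of self-adjoint matrices, put $\la A,B\ra_\rho=\sum_i\operatorname{Re}\tr(\rho A_iB_i)$, with norm $\|\cdot\|_\rho$. The map
\[
\T(Y)=2\int_0^\infty e^{-s\rho}Ye^{-s\rho}\,ds
\]
preserves positivity, is symmetric for the trace pairing, and satisfies $\rho\T(Y)+\T(Y)\rho=2Y$. In particular $\T(\rho)=I$. The \emph{barycenter} of $M$ is the tuple $B_i=\T(\E g_iM(g))$, so that $\la A,B\ra_\rho=\E\tr(MZ)$. We write $b=\|B\|_\rho$.

\section{Master theorems}

The Gaussian form of~\eqref{eq:source} is dual to the inequality $b^2\le2\D(M)$. We first prove this inequality with a remainder. For $0<t<1$ and independent standard Gaussian vectors $y,z$, let
\[
M_t(y)=\E_zM(\sqrt t\,y+\sqrt{1-t}\,z),\qquad \xi_t=M_t^{1/2},\qquad(\Gamma_tB)_i=\T(\E\,\xi_tB_i\xi_t).
\]
Taking entries in an eigenbasis of $M_t(y)$, with eigenvalues $p_j$, set
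\[
J(t)=\frac1t\,\E\sum_{i,j,k}\frac{|(\partial_iM_t)_{jk}|^2}{\ell(p_j,p_k)}.
\]

\begin{lemma}\label{lem:entropy}
We have $2\D(M)=\int_0^1J(t)\,dt$. If $b>0$, then $q_t:=\la B,\Gamma_tB\ra_\rho/b^2$ lies in $(0,1]$, and $J(t)\ge b^2/h(q_t)\ge b^2$. In particular, $b^2\le2\D(M)$.
\end{lemma}

\begin{proof}
Let $W$ be a Brownian motion in $\R^m$. The martingale $\E[M(W_1)\mid W_t]=M_t(W_t/\sqrt t)$ stays in a compact set of positive definite matrices, and it runs from $\rho$ to $M(W_1)$. The second derivative of $N\mapsto\tr N\log N$ in the direction $Y$ is $\sum|Y_{jk}|^2/\ell(p_j,p_k)$, so It\^o's formula gives the identity. Gaussian integration by parts gives
\begin{align}\label{eq:ibp}
\E\,\partial_iM_t=\E\,y_iM_t(y)=\sqrt t\,\E\,g_iM(g).
\end{align}
Thus $b^2=t^{-1/2}\sum_i\E\tr(B_i\partial_iM_t)$, and Cauchy--Schwarz yields $b^4\le J(t)\,\E\sum|(B_i)_{jk}|^2\ell(p_j,p_k)$. Since $\E M_t=\rho$,
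\[
b^2=\E\sum|(B_i)_{jk}|^2\,\frac{p_j+p_k}2,\qquad q_tb^2=\E\sum|(B_i)_{jk}|^2\sqrt{p_jp_k}.
\]
By~\eqref{eq:h} and Jensen's inequality, $b^4\le J(t)\,b^2h(q_t)$.
\end{proof}

Near equality therefore forces $q_t\approx1$, which says that measuring $y$ hardly disturbs the barycenter. We can then measure $y$ \emph{after} $g$ and retain the information from both.

\begin{lemma}[Measuring twice]\label{lem:twice}
The map $N_t(g,y)=\xi_t(y)\,\T(M(g))\,\xi_t(y)$ is an ensemble on $\R^{2m}$, with average $\rho$ and barycenter $(\Gamma_tB,\sqrt t\,B)$. It satisfies $\E_gN_t=M_t(y)$ and $\E_y\tr N_t=\tr M(g)$.
\end{lemma}

\begin{proof}
We have $\E_g\T(M(g))=I$ and $\E_y\tr N_t=\tr(\rho\,\T(M(g)))=\tr M(g)$. The barycenter is given by $\E\,g_iN_t=\E\,\xi_tB_i\xi_t$ and by~\eqref{eq:ibp}.
\end{proof}

If the first measurement has used up the entropy $H(\rho)$, the second outcome must be predictable from the first. Our first master theorem turns this predictability into approximate common eigenvectors.

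\begin{theorem}\label{thm:master1}
For every ensemble $M$ there is a random unit vector $U$ with $\E\,UU^*=\rho$ such that, for every tuple $A$ with $\|A\|_\rho\le1$,
\[
\la A,B\ra_\rho^2\,\Big(1+\frac{1-\E|\mu(U)|^2}{30}\Big)\le2\big(\Ent(\tr M)+H(\rho)\big).
\]
\end{theorem}

\begin{proof}
Write $2K$ for the right-hand side and $\alpha=\la A,B\ra_\rho$. We may assume $b>0$. By Lemma~\ref{lem:entropy} and~\eqref{eq:D}, we have $\alpha^2\le b^2\le2K$, and some $t\in[1/2,1)$ satisfies
\begin{align}\label{eq:goodt}
J-b^2\le2(2K-b^2),\qquad J:=J(t).
\end{align}
Also $J\ge b^2(2-h(q_t))\ge b^2(5-2q_t)/3$, so
\begin{align}\label{eq:gentle}
\|\Gamma_tB\|_\rho^2\ge2q_tb^2-b^2\ge4b^2-3J.
\end{align}

\paragraph{Constructing $U$.}
Let $\chi_l(g)$ be the columns of $\T(M(g))^{1/2}$, and put $v=\xi_t(y)\chi_l(g)$, so that $\sum_lvv^*=N_t$. Let $\Q$ be the law of $(g,l,y)$ with density $|v|^2$ with respect to the product of the Gaussian and counting measures. Define
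\[
U=\frac v{|v|},\qquad w_i=\frac{2\,\partial_{y_i}v}{\sqrt t\,|v|},\qquad s_i=\operatorname{Re}\la U,w_i\ra=\frac{\partial_{y_i}\log|v|^2}{\sqrt t}.
\]
Then $\E_\Q UU^*=\rho$. We have $\E\sum_l\chi_l\chi_l^*=I$ and $(\partial_i\xi_t)_{jk}=(\partial_iM_t)_{jk}/(\sqrt{p_j}+\sqrt{p_k})$. Together with~\eqref{eq:ibp}, these give
\begin{align}\label{eq:w}
\E_\Q\sum_i|w_i|^2=\frac4t\sum_i\E\tr(\partial_i\xi_t)^2\le J,\qquad
\E_\Q\sum_i\operatorname{Re}\la A_iU,w_i\ra=\frac1{\sqrt t}\sum_i\E\tr(A_i\partial_iM_t)=\alpha.
\end{align}

\paragraph{The second outcome is predictable.}
Apply Lemma~\ref{lem:entropy} and~\eqref{eq:D} to $N_t$, and then the chain rule. Next apply the logarithmic Sobolev inequality to each function $y\mapsto|v|^2$. The result is
\[
\|\Gamma_tB\|_\rho^2+tb^2\le2K+2\,\E_g\Ent_y(\tr N_t)\le2K+t\,\E_\Q|s|^2.
\]
By~\eqref{eq:gentle}, \eqref{eq:goodt} and $t\ge1/2$,
\begin{align}\label{eq:parallel}
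J-\E_\Q|s|^2\le\frac{(t+3)(J-b^2)+2K-b^2}{t}\le16(2K-b^2)\le16(2K-\alpha^2).
\end{align}

\paragraph{Comparing angles.}
Consider the real Hilbert space of square-integrable tuples of vectors under $\Q$, with one real coordinate adjoined. Let $\mathbf a$ be the unit vector $((A_iU)_i,(1-\|A\|_\rho^2)^{1/2})$, and let $\mathbf w=((w_i)_i,0)$. Let $\Pi$ be the orthogonal projection onto the vectors $((x_iU)_i,0)$ with real random variables $x_i$. Then $\|\Pi\mathbf a\|^2=\E_\Q|\mu(U)|^2$ and $\|\Pi\mathbf w\|^2=\E_\Q|s|^2$. By~\eqref{eq:goodt}, \eqref{eq:w} and~\eqref{eq:parallel},
\[
\|\alpha\mathbf a-\mathbf w\|^2\le J-\alpha^2\le2(2K-\alpha^2),\qquad\|\mathbf w-\Pi\mathbf w\|^2\le16(2K-\alpha^2).
\]
Hence $\alpha^2\|\mathbf a-\Pi\mathbf a\|^2\le(4+\sqrt2)^2(2K-\alpha^2)\le30(2K-\alpha^2)$, which is the claim.
\end{proof}

The second master theorem concerns ensembles from which no measurement can learn much about $g$. Define the \emph{leakage}
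\[
\kappa(M)=\sup\int\Ent\big(\tr(E_xM)\big)\,\nu(dx),
\]
where the supremum runs over $\sigma$-finite measures $\nu$ and measurable families $E_x\succeq0$ with $\int E_x\,\nu(dx)=I$. When $\tr M\equiv1$, this is the accessible information of quantum information theory. For negligible leakage, Lemma~\ref{lem:entropy} bounds $b^2$ by about $2\log d$. Repeated measurement lowers this to about $\log_2d$.

\begin{theorem}\label{thm:master2}
For every $\tau>0$ there is $\zeta>0$ with the following property. If $L>0$ and $M$ is an ensemble of dimension at most $e^L$ with $\kappa(M)\le\zeta L$, then $b^2\le(1+\tau)L/\log2$.
\end{theorem}

\begin{proof}
Assume $b>0$. We first show that for each $t\in(0,1)$ there is an ensemble $M'$ of the same dimension with
\begin{align}\label{eq:boost}
\kappa(M')\le2\kappa(M),\qquad(b')^2\ge(q_t^2+t)\,b^2.
\end{align}
Given a measurement $(E_x)$, put $E'_{x,y}=\T(\xi_t(y)E_x\xi_t(y))$. These matrices integrate to $\T(\rho)=I$, so they also form a measurement. By the chain rule,
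\[
\Ent\tr(E_xN_t)=\Ent\tr(E_xM_t)+\E_y\Ent\tr(E'_{x,y}M).
\]
Conditional expectations do not increase entropy, so $\kappa(N_t)\le\kappa(M_t)+\kappa(M)\le2\kappa(M)$. Let $M'$ be the conditional expectation of $N_t$ given the standard Gaussian vector $(q_tg+\sqrt t\,y)/(q_t^2+t)^{1/2}$. Then $\kappa(M')\le\kappa(N_t)$, and $B'=(q_t\Gamma_tB+tB)/(q_t^2+t)^{1/2}$. Pairing $B'$ with $B/b$ proves~\eqref{eq:boost}.

As $\varepsilon\downarrow0$, the integral $I_\varepsilon=\int_0^{1-\varepsilon}s^{-1/2}\artanh\sqrt s\,ds$ tends to $2\log2$. Fix $\varepsilon\in(0,1)$ with $2(1+\varepsilon)/I_\varepsilon\le(1+\tau)/\log2$. If $\kappa(M)\le\varepsilon L$, then the trivial measurement and~\eqref{eq:D} give $\D(M)\le(1+\varepsilon)L$. If in addition $q_t^2+t\le1+\varepsilon$ for all $t$, then Lemma~\ref{lem:entropy} and~\eqref{eq:h} give
\[
2(1+\varepsilon)L\ge b^2\int_\varepsilon^1\frac{\artanh\sqrt{t-\varepsilon}}{\sqrt{t-\varepsilon}}\,dt=b^2I_\varepsilon,
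\]
and the conclusion holds. Therefore, if the conclusion fails and $\kappa(M)\le\varepsilon L$, then~\eqref{eq:boost} multiplies $b^2$ by at least $1+\varepsilon$ while at most doubling the leakage.

Choose an integer $k$ with $(1+\varepsilon)^k\ge4$, and set $\zeta=2^{-k}\varepsilon$. Starting from a counterexample, $k$ steps produce an ensemble with $\kappa\le\varepsilon L$ and $b^2>4L\ge2\D$. This contradicts Lemma~\ref{lem:entropy}.
\end{proof}

\section{Concentration inequalities}\label{sec:conc}

We now turn Theorem~\ref{thm:master1} into tail bounds. The results of this section and the next are proved in Appendix~\ref{app:proofs}.

\begin{corollary}[Gaussian series]\label{cor:gauss}
Let $Z$ be a $d\times d$ Gaussian series, and let $\sigma_\delta^2=\sigma^2/(1+\delta/30)$. Then $\E e^{\theta\lmax(Z)}\le d\,e^{\theta^2\sigma_\delta^2/2}$ for $\theta\ge0$. Consequently, for $r\ge0$,
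\[
\Pb(\lmax(Z)\ge r)\le d\,e^{-r^2/2\sigma_\delta^2},\qquad\E\lmax(Z)\le\sigma_\delta\sqrt{2\log d}.
\]
\end{corollary}

The improvement survives the passage to bounded summands, to the intrinsic dimension, and to the running maximum.

\begin{theorem}[Operator-valued Bernstein inequality with a variance gap]\label{thm:bernstein}
For all $r\ge0$,
\[
\Pb\Big(\max_{k\le n}\lmax(S_k)\ge r\Big)\le18\,d'\exp\Big(-\frac{r^2}{2\sigma^2}\Big[1+\frac\delta{1100}-\frac{90\,cr}{\sigma^2}\Big]\Big).
\]
\end{theorem}

Applying this to $-S_k$ as well gives the same bound for $\max_k\|S_k\|$, with $36$ in place of $18$. We have not optimized the numerical constants.

\section{Inverse theorems}

The largest eigenvalue dominates every diagonal entry. The next two results show that a large diagonal is the only way to approach the bounds. The vectors in them are deterministic.

\begin{theorem}[Near equality in expectation]\label{thm:inverse-gauss}
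Let $Z$ be a $d\times d$ Gaussian series with $\E\lmax(Z)\ge(1-\varepsilon)\sigma\sqrt{2\log d}$, where $\varepsilon>0$. Then there is an orthonormal basis $(u_j)$ such that
\[
\E\max_j\la u_j,Zu_j\ra\ge(1-C\varepsilon^{1/12})\,\sigma\sqrt{2\log d}.
\]
\end{theorem}

\begin{theorem}[Near equality in Bernstein's inequality]\label{thm:inverse}
There are absolute constants $C,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $\sigma/\sqrt\varepsilon\le r\le\varepsilon\sigma^2/c$, and suppose that
\[
\Pb(\lmax(S_n)\ge r)\ge d'\exp\Big(-(1+\varepsilon)\frac{r^2}{2\sigma^2}\Big).
\]
Then there are at most $2d'$ orthonormal vectors $u_j$ such that, with $\varepsilon'=C\varepsilon^{1/24}$,
\[
\Pb\Big(\max_j\la u_j,S_nu_j\ra\ge(1-\varepsilon')r\Big)\ge d'\exp\Big(-(1+\varepsilon')\frac{r^2}{2\sigma^2}\Big).
\]
\end{theorem}

Theorem~\ref{thm:master2} yields a conclusion well outside this perturbative regime.

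\begin{theorem}[Far from equality]\label{thm:far}
For every $\eta>0$ there are $c_\eta>0$ and $d_\eta<\infty$ with the following property. Let $Z$ be a Gaussian series with $d'\ge d_\eta$ and
\[
\E\lmax(Z)\ge(1+\eta)\,\sigma\sqrt{\log_2d'}.
\]
Then there are at most $d'$ orthonormal vectors $u_j$ such that $\E\max_j\la u_j,Zu_j\ra\ge c_\eta\,\sigma\sqrt{\log d'}$.
\end{theorem}

The last expectation is at most $\sigma_*\sqrt{2\log d'}$. Hence Gaussian series with $\sigma_*=o(\sigma)$ and $d'\to\infty$ satisfy
\begin{align}\label{eq:bits}
\E\lmax(Z)\le(1+o(1))\,\sigma\sqrt{\log_2d'}.
\end{align}

\section{Sharpness and comparison to existing work}\label{sec:sharp}

\paragraph{A threshold is necessary.}
Let $a_1,\dots,a_N$ be fermionic annihilation operators in dimension $d=2^N$, and let $G$ be an $N\times N$ GUE matrix with $\E|G_{jk}|^2=1$. Define
\[
Z_F=\sum_{j,k}G_{jk}\big(a_j^*a_k-\tfrac12\mathbf 1_{j=k}\big).
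\]
With $\hat n=\sum_ja_j^*a_j$, the anticommutation relations give $V=\hat n(N-\hat n)+N/4$. We may thus take $\sigma^2=N(N+1)/4$, and then $d'=2^NN/(N+1)$. The eigenvalues of $Z_F$ are $\frac12\sum_j\pm\lambda_j(G)$. By the semicircle law,
\[
\E\lmax(Z_F)=\tfrac12\,\E\tr|G|\sim\frac8{3\pi}\,\sigma\sqrt N\sim\beta_F\,\sigma\sqrt{2\log d'},\qquad\beta_F=\frac{8}{3\pi\sqrt{2\log2}}=0.7209\ldots
\]
For a unit vector $u$, the matrix $(\la u,a_j^*a_ku\ra)_{j,k}$ lies between $0$ and $I$, so $\sigma_*^2\le N/4$. Every fixed diagonal therefore has expected maximum at most $\sigma_*\sqrt{2\log d}\le\sigma\sqrt{2\log2}$. Thus Theorem~\ref{thm:far} fails if its threshold is lowered to $0.72\,\sigma\sqrt{2\log d'}$.

\paragraph{The linear dependence on $\delta$ is optimal.}
Fix $\delta_0\in(0,1)$ and rescale $Z_F$ so that $\sigma=1$. Let $Z_D$ be an independent diagonal matrix with $d_1$ independent standard Gaussian entries, where $\log d_1\sim\frac{1-\delta_0}{\delta_0}N\log2$. The series
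\[
Z=\sqrt{1-\delta_0}\,Z_D\otimes I+\sqrt{\delta_0}\,I\otimes Z_F
\]
has $V\preceq I$ and $\delta\to\delta_0$. The ratio $\E\lmax(Z)/\sqrt{2\log d}$ tends to $1-(1-\beta_F)\delta_0\ge1-0.28\,\delta_0$, while Corollary~\ref{cor:gauss} bounds it by $1-\delta/62$. By Gaussian concentration and the central limit theorem, the same example shows that the gain in Theorem~\ref{thm:bernstein} cannot exceed a constant multiple of $\delta$.

\paragraph{Earlier uses of the weak variance.}
Gaussian concentration uses $\sigma_*$ to control the fluctuations of $\lmax(Z)$ about its mean, whereas Corollary~\ref{cor:gauss} and~\eqref{eq:bits} lower the bound on the mean itself. The bounds of \citet{bbvh} do much better when the covariance of the entries has small norm, but that norm is exponentially large in $N$ in both examples above. The eigenvalue comparisons of \citet{bvh} and \citet{tropp26} carry an error of order $\sigma_*\sqrt{\log d}$. Near equality this is as large as the main term, which is why we compare a different functional in Lemma~\ref{lem:compare}.

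\section{Conclusion}

At large thresholds in the sub-Gaussian range, the intrinsic-dimension Bernstein inequality is sharp on the exponential scale precisely when it is already sharp for a fixed diagonal. For Gaussian series, a diagonal of the full order $\sigma\sqrt{\log d'}$ appears well before equality.

We have not found the exact fraction of $\sigma\sqrt{2\log d'}$ at which this happens. It lies between $\beta_F=0.7209\ldots$ and $(2\log2)^{-1/2}=0.8493\ldots$, and it would be interesting to know whether free fermions are extremal. Our results also leave open the structure of extremizers in the Poisson range $cr\gtrsim\sigma^2$ and under martingale dependence.

\appendix

\section{Auxiliary lemmas}

In both appendices we rescale so that $\sigma=1$.

\subsection{Gaussian comparison}

For $\theta>0$ let $F_\theta(T)=(\tr e^{2\theta T})^{1/2}$, and note that
\begin{align}\label{eq:sandwich}
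e^{\theta\lmax(T)}\le F_\theta(T)\le\big(e^{\theta\lmax(T)}\tr e^{\theta T}\big)^{1/2}.
\end{align}

\begin{lemma}\label{lem:compare}
Suppose that the $X_i$ are matrices, and let $Z$ be a Gaussian series with the covariance of $S_n$. If $c\theta\le1/200$ and $a=e^{35c\theta}$, then $\E F_\theta(Z/a)\le\E F_\theta(S_n)\le\E F_\theta(aZ)$.
\end{lemma}

\begin{proof}
Let $\|Y\|\le\gamma$. By Fact~\ref{fact:stahl}, $F(s):=F_\theta(T+sY)=(\int e^{2\theta sx}\nu(dx))^{1/2}$ for a positive measure $\nu$ on $[-\gamma,\gamma]$. Let $\nu_s$ be the probability measure proportional to $e^{2\theta sx}\nu$. Then
\[
F''(s)=\theta^2F(s)\big(\operatorname{Var}_{\nu_s}x+\E_{\nu_s}x^2\big).
\]
For $0\le s\le1$, we have $|\log(d\nu_s/d\nu_0)|\le4\theta\gamma$ and $|\log(F(s)/F(0))|\le\theta\gamma$. A variance is a minimum of second moments, so $e^{-5\theta\gamma}F''(0)\le F''(s)\le e^{5\theta\gamma}F''(0)$. Also, $F''(0)$ is a quadratic form in $Y$. Taylor's formula now gives a replacement rule: if $Y,Y'$ are centered with norms at most $\gamma$, and $\operatorname{Cov}Y'=\varrho^2\operatorname{Cov}Y$ with $\varrho\ge e^{5\theta\gamma}$, then $\E F_\theta(T+Y)\le\E F_\theta(T+Y')$.

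Let $a_k=\exp(35c\theta(1-2^{-k/2}))\le\sqrt2$, and let $S^{(k)}$ be $2^{-k/2}$ times a sum of $2^k$ independent copies of $S_n$. We pass from $a_kS^{(k)}$ to $a_{k+1}S^{(k+1)}$ by replacing the summands $a_k2^{-k/2}X$, one at a time, by $a_{k+1}2^{-(k+1)/2}(X'+X'')$, where $X',X''$ are independent copies of $X$. The rule applies with $\gamma=2^{1-k/2}c$, because $35(1-2^{-1/2})\ge10$. Hence $\E F_\theta(a_kS^{(k)})$ is nondecreasing in $k$. In the same way, $\E F_\theta(S^{(k)}/a_k)$ is nonincreasing. The central limit theorem finishes the proof, with uniform integrability supplied by Hoeffding's inequality for the entries.
\end{proof}

\subsection{Reduction to the intrinsic dimension}

Let $P$ project onto $\lfloor2d'\rfloor$ leading eigenvectors of $V$, or onto the whole space if it is smaller. Let $Q=I-P$, so that $QVQ\preceq I/2$. Write $\lambda_P(T)$ for the largest eigenvalue of the compression of $T$ to the range of $P$.

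\begin{lemma}\label{lem:reduce}
If $r>0$, $cr\le1$ and $0\le p\le1/5$, then
\[
\Pb\Big(\max_k\lmax(S_k)\ge r\Big)\le\Pb\Big(\max_k\lambda_P(S_k)\ge(1-4p)r\Big)+16\,d'e^{-(1+p/2-cr)r^2/2}.
\]
The same holds with both maxima replaced by the value at $k=n$.
\end{lemma}

\begin{proof}
Put $\beta=r^2/4$ and $\psi=\psi(r)\ge2\beta$, and let $\phi(x)=e^x-x-1$. For matrices, Fact~\ref{fact:mgf} gives
\[
\E\tr\phi(rS_n-\beta P)\le\tr(e^{\psi V-\beta P}-I)+\beta\tr P\le2d'\big(e^{\psi-\beta}+e^{\psi/2}+\beta\big).
\]
Here we used $e^{\psi v}-1\le2ve^{\psi/2}$ for $0\le v\le1/2$. We have $e^{\lmax(T)}\le2(1+\tr\phi(T))$, so multiplying by $e^\beta$ gives
\begin{align}\label{eq:shift}
\E\exp\lmax(rS_n+\beta Q)\le14\,d'e^\psi.
\end{align}
For operators, compress to increasing finite-dimensional spans of eigenvectors of $V$ and use monotone convergence.

Now let $T=S_k$ satisfy $\lambda=\lmax(T)\ge r$ and $\|T\|\le2r$, and let $u$ be a unit top eigenvector. If $|Qu|^2\ge p$, then $\lmax(rT+\beta Q)\ge r^2+p\beta$. Otherwise
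\[
\la Pu,TPu\ra=\lambda(1-2|Qu|^2)+\la Qu,TQu\ra\ge(1-4p)r>0,
\]
so $\lambda_P(T)\ge(1-4p)r$. By Doob's inequality and~\eqref{eq:shift}, the first case occurs for some $k$ with probability at most $14d'e^{\psi-r^2-p\beta}$. By Fact~\ref{fact:mgf}, the event $\max_k\|S_k\|>2r$ has probability at most $2d'e^{\psi-2r^2}$.
\end{proof}

\begin{lemma}\label{lem:compress}
Let $Z$ be a Gaussian series with $V\preceq I$. Let $R$ be a projection with $RVR\preceq\varepsilon I$ and $\tr(RVR)\le K$, where $0<\varepsilon\le1\le K$. The compression $Z'$ of $Z$ to $\ker R$ satisfies
\[
\E\lmax(Z)\le\E\lmax(Z')+1+\sqrt{8\,\ell(1,\varepsilon)\log(2K/\varepsilon)},
\]
where $\lmax(Z')=0$ if $\ker R=\{0\}$.
\end{lemma}

\begin{proof}
Write $W=Z-(I-R)Z(I-R)=Y+Y^*$, where $Y=(I-R/2)ZR=\sum g_iY_i$. Then $\sum Y_iY_i^*\preceq I$ and $\sum Y_i^*Y_i\preceq\varepsilon I$, and both have trace at most $K$. Let $G(\theta)=\E\tr(\cosh\theta W-I)$, and let $x_j$ be the eigenvalues of $\theta W$. By concavity of $\ell$,
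\[
\frac{\sinh x-\sinh x'}{x-x'}=\frac{\ell(e^x,e^{x'})+\ell(e^{-x},e^{-x'})}2\le\ell(\cosh x,\cosh x').
\]
Gaussian integration by parts and concavity then give, for $\theta>0$,
\[
G'(\theta)\le4\theta\,\E\sum_{i,j,k}|(Y_i)_{jk}|^2\ell(\cosh x_j,\cosh x_k)\le4\theta\,\ell(G+K,\varepsilon G+K)\le4\theta\,\ell(1,\varepsilon)\,(G+K/\varepsilon).
\]
Hence $\E e^{\theta\|W\|}\le2(G+K/\varepsilon)\le(2K/\varepsilon)e^{2\theta^2\ell(1,\varepsilon)}$. Optimizing over $\theta$ bounds $\E\|W\|$ by the stated square root. Finally, $\lmax(Z)\le\lmax(Z')_++\|W\|$, and the negative part of $\lmax(Z')$ has mean at most $1$.
\end{proof}

\subsection{From approximate eigenvectors to a basis}

\begin{lemma}\label{lem:round}
Let $\sum A_i^2\preceq I$. Let $U$ be a random unit vector with $\E\,UU^*=\rho\succ0$, and write $\mu_i=\la U,A_iU\ra$. Suppose that $\E\sum_i|(A_i-\mu_i)U|^2\le\varepsilon$, where $0<\varepsilon\le1$. Then there is an orthonormal basis in which the diagonal parts $D_i$ of the $A_i$ satisfy $\|A-D\|_\rho^2\le C\varepsilon^{1/6}$.
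\end{lemma}

\begin{proof}
\emph{Flattening.} Work in an eigenbasis of $\rho$, with eigenvalues $p_j$. Fact~\ref{fact:wy} gives
\begin{align}\label{eq:skew}
\sum_{i,j,k}|(A_i)_{jk}|^2(\sqrt{p_j}-\sqrt{p_k})^2\le2\varepsilon.
\end{align}
Round each $p_j$ up to the nearest point $\tilde p_j$ of the grid $e^{\mathbb Z+x}$, with $x$ uniform in $[0,1]$. Group the indices into blocks with equal $\tilde p_j$, and let $\tilde A_i$ be the block-diagonal part of $A_i$. Then $\sum\tilde A_i^2\preceq I$. Indices with $p_j\ge p_k$ are separated with probability at most $\min\{1,\log(p_j/p_k)\}\le3(1-\sqrt{p_k/p_j})$. By Cauchy--Schwarz and~\eqref{eq:skew}, we can fix $x$ so that $\|A-\tilde A\|_\rho^2\le6\sqrt\varepsilon$.

Let $R=\operatorname{diag}(\sqrt{\tilde p_j/p_j})$, so that $\|R\|^2\le e$. We have
\[
(\tilde A_i-\mu_i)RU=R(A_i-\mu_i)U+R(\tilde A_i-A_i)U+[\tilde A_i,R]U.
\]
The last term satisfies $\E\sum_i|[\tilde A_i,R]U|^2=\sum|(\tilde A_i)_{jk}|^2(\tilde p_j/p_j)(\sqrt{p_j}-\sqrt{p_k})^2\le2e\varepsilon$. For a block with value $\tilde p$ and dimension $N$, let $\chi$ be the component of $\tilde p^{-1/2}RU$ in that block, and put $\omega=\E\sum_i|(\tilde A_i-\mu_i)\chi|^2$. Then $\E\chi\chi^*=I$ on the block. Summing over blocks, $\sum\tilde p\,\omega=O(\sqrt\varepsilon)$ and $\sum\tilde pN\le e$.

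\emph{A basis of one block.} Given orthonormal $u_1,\dots,u_k$, let $Q_k$ project onto their orthogonal complement in the block, and put $e_k=\sum_i\sum_{j\le k}|Q_j\tilde A_iu_j|^2$. Then $\sum_i\|Q_k\tilde A_i(I-Q_k)\|_{\mathrm{HS}}^2\le e_k$. Since
\[
Q_k(\tilde A_i-\mu_i)Q_k\chi=Q_k(\tilde A_i-\mu_i)\chi-Q_k\tilde A_i(I-Q_k)\chi,
\]
we get $\E\sum_i|Q_k(\tilde A_i-\mu_i)Q_k\chi|^2\le2(\omega+e_k)$, while $\E|Q_k\chi|^2=N-k$. So some realization $u_{k+1}=Q_k\chi/|Q_k\chi|$ gives $e_{k+1}\le e_k+2(\omega+e_k)/(N-k)$. By induction,
\[
\omega+e_k\le\omega\,\frac{(N+1)(N+2)}{(N-k+1)(N-k+2)}.
\]
Let $q=\varepsilon^{1/6}$. Stop at $k=\lceil(1-q)N\rceil$ and complete the basis arbitrarily, so that $e_N\le3\omega/q^2+qN$. The squared moduli of the off-diagonal entries in the block sum to $2e_N$. Therefore $\|\tilde A-D\|_\rho^2\le2\sum\tilde p\,(3\omega/q^2+qN)=O(\varepsilon^{1/6})$.
\end{proof}

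\subsection{Leakage of Gibbs states}

\begin{lemma}\label{lem:leak}
For every $\Lambda\ge1$ there is $C_\Lambda<\infty$ with the following property. Let $Z$ be a Gaussian series with $V\preceq I$. Suppose that for each unit vector $u$, the point $\mu(u)$ is within distance $w$ of a fixed set $\mathcal N$ of $k$ points in the unit ball of $\R^m$. Then, for $\theta>0$, the map $g\mapsto\pi_g=e^{\theta Z}/\tr e^{\theta Z}$ satisfies
\[
\kappa(\pi)\le2\theta C_\Lambda\sqrt{2\log(2k)}+\tfrac12\theta^2(C_\Lambda w+1/\Lambda)^2.
\]
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the convex hull of $\mathcal N\cup-\mathcal N$. For every density matrix $\varrho$, the point $(\tr\varrho A_i)_i$ is within distance $w$ of $\mathcal K$. In the real case this includes complex $\varrho$, on passing to the real part. Fix a measurement $(E_x)$, let $f_x(g)=\tr(E_x\pi_g)$, and draw $x$ from $f_x(g)\nu(dx)$ given $g$.

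\emph{The score is close to a multiple of $\mathcal K$.} In an eigenbasis of $\pi=\pi_g$, with eigenvalues $p_j$,
\[
\partial_i\pi=\theta\big(\hat A_i-\tr(\pi A_i)\,\pi\big),\qquad(\hat A_i)_{jl}=\ell(p_j,p_l)(A_i)_{jl}.
\]
Let $\chi:\R\to[0,1]$ be smooth, even and compactly supported, with $\chi=1$ on $[-\Lambda,\Lambda]$. With $\omega=\frac12\log(p_j/p_l)$,
\[
\ell(p_j,p_l)=\sqrt{p_jp_l}\;\chi(\omega)\frac{\sinh\omega}\omega+\frac{p_j+p_l}2\,(1-\chi(\omega))\frac{\tanh\omega}\omega.
\]
Write $\chi(\omega)\sinh(\omega)/\omega=\int\gamma(s)e^{2\mathrm is\omega}ds$ with $\gamma$ real and integrable, and put $C_\Lambda=1+\|\gamma\|_1$. Then
\[
\hat A_i=\int\gamma(s)\,\pi^{1/2+\mathrm is}A_i\pi^{1/2-\mathrm is}\,ds+\tfrac12(\pi R_i+R_i\pi),
\]
where $R_i$ is self-adjoint and $|(R_i)_{jl}|\le|(A_i)_{jl}|/\Lambda$. Each $\varrho_s=\pi^{1/2-\mathrm is}E_x\pi^{1/2+\mathrm is}/f_x$ is a density matrix, and
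\[
\theta^{-1}\partial_i\log f_x=\int\gamma(s)\tr(\varrho_sA_i)\,ds-\tr(\pi A_i)+\frac{\operatorname{Re}\tr(E_x\pi R_i)}{f_x}.
\]
Since $|\tr(E_x\pi R_i)|^2\le f_x\tr(E_xR_i\pi R_i)$, the vector of last terms has mean square at most $\E\sum_i\tr(\pi R_i^2)\le\Lambda^{-2}$. So the distance from $\nabla\log f_x$ to $\theta C_\Lambda\mathcal K$ has $L^2$ norm at most $\Delta:=\theta(C_\Lambda w+1/\Lambda)$.

\emph{From the score to the entropy.} Write $g=\sqrt t\,y+\sqrt{1-t}\,z$, and let $v_t=\E[\nabla\log f_x(g)\mid x,y]$. The scalar entropy formula of Lemma~\ref{lem:entropy}, which extends to bounded nonnegative functions by adding a vanishing constant, gives
\[
\int\Ent(f_x)\,\nu(dx)=\frac12\int_0^1\E|v_t|^2\,dt.
\]
Integration by parts gives $\E[z\mid x,y]=\sqrt{1-t}\,v_t$. Let $\bar v_t$ be the point of $\theta C_\Lambda\mathcal K$ nearest to $v_t$. The distance to a convex set is convex, so $\E|v_t-\bar v_t|^2\le\Delta^2$. Since $z$ is standard Gaussian,
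\[
\E|v_t|^2\le2\,\E\la\bar v_t,v_t\ra+\Delta^2=\frac{2\,\E\la\bar v_t,z\ra}{\sqrt{1-t}}+\Delta^2\le\frac{2\theta C_\Lambda\sqrt{2\log(2k)}}{\sqrt{1-t}}+\Delta^2.
\]
Integrating over $t$ finishes the proof.
\end{proof}

\section{Proofs of the concentration inequalities and inverse theorems}\label{app:proofs}

\subsection{Proofs of Corollary~\ref{cor:gauss} and Theorem~\ref{thm:inverse-gauss}}

Let $f$ be a bounded density, and let $K\ge\Ent f+\log d$ be positive. Let $u(g)$ be a measurable unit top eigenvector of $Z$. For $0<\varepsilon\le1/2$, consider the ensemble
\[
M=(1-\varepsilon)f\,uu^*+\varepsilon I/d.
\]
It has $\la A,B\ra_\rho=(1-\varepsilon)\E f\lmax(Z)$ and $\Ent(\tr M)\le\Ent f$. Apply Theorem~\ref{thm:master1}, use $|\mu(U)|^2\le1-\delta$, and let $\varepsilon\downarrow0$. This gives
\begin{align}\label{eq:dual}
\E f\lmax(Z)\le\sigma_\delta\sqrt{2K}.
\end{align}
Since $\theta\sigma_\delta\sqrt{2K}\le K+\theta^2\sigma_\delta^2/2$, Corollary~\ref{cor:gauss} follows from~\eqref{eq:gibbs}.

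Now suppose that $\E f\lmax(Z)\ge(1-\varepsilon)\sqrt{2K}$ with $\varepsilon$ small, and use this $\varepsilon$ in $M$. By Theorem~\ref{thm:master1},
\[
\E\sum_i|(A_i-\mu_i(U))U|^2\le1-\E|\mu(U)|^2\le30\big((1-\varepsilon)^{-4}-1\big)=O(\varepsilon).
\]
Lemma~\ref{lem:round} supplies a basis $(u_j)$ with $\|A-D\|_\rho=O(\varepsilon^{1/12})$. We have $b\le\sqrt{2K}$ and $\la D,B\ra_\rho\le(1-\varepsilon)\E f\max_j\la u_j,Zu_j\ra$. Hence
\begin{align}\label{eq:diag}
\E f\max_j\la u_j,Zu_j\ra\ge(1-O(\varepsilon^{1/12}))\sqrt{2K}.
\end{align}
Taking $f=1$ and $K=\log d$ proves Theorem~\ref{thm:inverse-gauss}. The theorem is trivial if $d=1$ or if $\varepsilon$ exceeds an absolute constant. \qed

\subsection{Proof of Theorem~\ref{thm:bernstein}}

If $cr>1/200$, the claim is weaker than~\eqref{eq:source}. Otherwise let $a=e^{35cr}$, so that $a^2\le1+90cr$. Let $Z$ be a Gaussian series with the covariance of $PS_nP$, on the range of $P$. Its dimension is at most $2d'$, its variance is at most $I$, and its weak variance is at most $1-\delta$. Lemma~\ref{lem:compare}, \eqref{eq:sandwich}, Cauchy--Schwarz and Fact~\ref{fact:mgf} give
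\begin{align}\label{eq:transfer}
\E e^{r\lambda_P(S_n)}\le\big(\E e^{ar\lmax(Z)}\big)^{1/2}\big(2d'e^{a^2r^2/2}\big)^{1/2}.
\end{align}
By Corollary~\ref{cor:gauss}, this is at most $2d'\exp(a^2r^2(1-\delta/62)/2)$. Doob's inequality yields
\[
\Pb\Big(\max_k\lambda_P(S_k)\ge(1-4p)r\Big)\le2d'\exp\Big(-\frac{r^2}2\Big[1+\frac\delta{62}-8p-90cr\Big]\Big).
\]
Apply Lemma~\ref{lem:reduce} with $p=\delta/550$, for which $\delta/62-8p\ge p/2=\delta/1100$. \qed

\subsection{Proof of Theorem~\ref{thm:inverse}}

Since $\varepsilon r^2\ge1$, constant factors can be absorbed into $e^{O(\varepsilon)r^2}$. Apply Lemma~\ref{lem:reduce} at time $n$ with $p=20\varepsilon$. Its error term is at most $16e^{-4}<1/2$ times the assumed lower bound, so $\E e^{r\lambda_P(S_n)}\ge d'e^{(1/2-O(\varepsilon))r^2}$.

Let $Z$ and $a$ be as in~\eqref{eq:transfer}, and put $\theta=ar=(1+O(\varepsilon))r$. By~\eqref{eq:transfer} and~\eqref{eq:gibbs}, there is a bounded density $f$ such that $x=\E f\lmax(Z)$ and $K=\Ent f+\log(2d')$ satisfy $\theta x-K\ge(1/2-O(\varepsilon))\theta^2$. Equivalently,
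\[
\theta\big(\sqrt{2K}-x\big)+\tfrac12\big(\sqrt{2K}-\theta\big)^2\le O(\varepsilon)\,\theta^2.
\]
Both terms are nonnegative by~\eqref{eq:dual}. Hence $\sqrt{2K}=(1+O(\sqrt\varepsilon))\theta$ and $x\ge(1-O(\varepsilon))\sqrt{2K}$. Take the basis $(u_j)$ of the range of $P$ given by~\eqref{eq:diag}. By~\eqref{eq:gibbs},
\[
\E\exp\Big(\frac ra\max_j\la u_j,Zu_j\ra\Big)\ge d'e^{(1/2-O(\varepsilon^{1/12}))r^2}.
\]
Let $W=\max_j\la u_j,S_nu_j\ra$. The scalar case of Fact~\ref{fact:mgf} gives
\begin{align}\label{eq:scalar}
\E e^{sW}\le\sum_j\E e^{s\la u_j,S_nu_j\ra}\le d'e^{s^2/2+O(\varepsilon)r^2},\qquad0\le s\le2r.
\end{align}
Apply the lower bound in Lemma~\ref{lem:compare} to the diagonal matrices $\operatorname{diag}(\la u_j,X_iu_j\ra)_j$. With~\eqref{eq:sandwich}, Cauchy--Schwarz and~\eqref{eq:scalar}, it gives $\E e^{rW}\ge d'e^{(1/2-O(\varepsilon^{1/12}))r^2}$.

For $0<\eta<1$, using~\eqref{eq:scalar} at $s=(1\pm\eta)r$ gives
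\[
\E\big[e^{rW};\,|W-r|>\eta r\big]\le d'e^{(1/2-\eta^2/2+O(\varepsilon))r^2}.
\]
If $\eta$ is a large enough multiple of $\varepsilon^{1/24}$, this is at most $\frac12\E e^{rW}$. Therefore
\[
\Pb(W\ge(1-\eta)r)\ge\tfrac12e^{-(1+\eta)r^2}\,\E e^{rW}\ge d'e^{-(1+O(\eta))r^2/2},
\]
as required. \qed

\subsection{Proof of Theorem~\ref{thm:far}}

Let $\tau\in(0,1/2)$ be small in terms of $\eta$, and take $\zeta$ from Theorem~\ref{thm:master2}. Set $\varepsilon=e^{-8/\tau^2}$, $L=\log(2d'/\varepsilon)$ and $\theta=\sqrt L/\tau$. Choose $\Lambda$ large, then $w\in(0,1/2)$ small, and then $d_\eta$ large, so that for all $1\le k\le e^{wL}$,
\begin{align}\label{eq:choice}
2\theta C_\Lambda\sqrt{2\log(2k)}+\tfrac12\theta^2(C_\Lambda w+1/\Lambda)^2\le\zeta L,\qquad8\log(2k)\le\tau^2L.
\end{align}
Compress $Z$ to the span of the eigenvectors of $V$ with eigenvalue above $\varepsilon$. This space has dimension at most $e^L$. Since $\ell(1,\varepsilon)\le\tau^2/8$, Lemma~\ref{lem:compress} shows that $\E\lmax$ drops by at most $1+\tau\sqrt L$.

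Within this space, select orthonormal vectors $u_1,u_2,\dots$ for as long as possible, subject to $|\mu(u_j)-\mu(u_l)|>w$ for $j\ne l$. Suppose that we obtain $\lceil e^{wL}\rceil$ vectors, a number that is at most $d'$ when $d_\eta$ is large. Since $\la u_j,Zu_j\ra=\la\mu(u_j),g\ra$, Sudakov's minoration gives $\E\max_j\la u_j,Zu_j\ra\ge w\sqrt{wL}/C$. This is the conclusion of the theorem.

Otherwise the selection stops after $k\le e^{wL}$ vectors. Compress once more, to their orthogonal complement, and call the result $Z'$. By~\eqref{eq:choice} and Lemma~\ref{lem:compress} with parameters $1$ and $\max\{k,1\}$, this costs at most another $1+\tau\sqrt L$. If the remaining space is $\{0\}$, then $\lmax(Z')=0$. If not, each of its unit vectors $u$ has $\mu(u)$ within distance $w$ of some $\mu(u_j)$. By Lemma~\ref{lem:leak} and~\eqref{eq:choice}, the Gibbs states $\pi_g$ of $Z'$ then have leakage at most $\zeta L$. By convexity of $\Ent$, so does the ensemble $M=(1-\tau)\pi_g+\tau I/\tr I$.

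We have $\theta\lmax(Z')\le\log\tr e^{\theta Z'}=\theta\tr(\pi_gZ')+H(\pi_g)$, and $H(\pi_g)\le L$. Theorem~\ref{thm:master2} therefore gives
\[
\E\lmax(Z')\le\tau\sqrt L+\frac b{1-\tau}\le\tau\sqrt L+\frac{\sqrt{(1+\tau)L/\log2}}{1-\tau}.
\]
Altogether, $\E\lmax(Z)\le2+(1+O(\tau))\sqrt{L/\log2}$. For $\tau$ small and $d_\eta$ large, this is less than $(1+\eta)\sqrt{\log_2d'}$, contrary to the hypothesis. \qed

\end{document}
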